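# Lower bounds for fixed weight schedules in finding the weighted analytic center of a polytope

Claude

*Autonomous unpublished manuscript*

Atkinson and Vaidya move from the analytic center of a system of $m$ linear inequalities to a weighted analytic center in $O(\sqrt m\log W)$ Newton steps, where $W\ge2$ is the largest weight. Their method is a *fixed schedule*: its intermediate weights and step lengths depend on the target weights but not on the polytope. We ask how short a deterministic fixed schedule can be. We require only that, on every system of $m$ inequalities (redundant ones allowed), it stay strictly feasible and finish near the weighted center. The intermediate weights are arbitrary, and the iterates need not stay near any path.

For step lengths between two positive constants and all large $m$, we prove that $\Omega(\sqrt m\log W)$ steps are needed in the worst case, even in dimension one. More precisely, to each target $w$ we attach an explicit number $\Phi(w)$ such that $O(1+\Phi(w))$ full Newton steps suffice and $\Omega(\Phi(w))-O(\log W)$ steps are necessary. If the step lengths may be any numbers in $(0,1]$, we prove a worst-case bound of $\Omega(\min\{\sqrt m\log W,\ m\})$, which is tight for $W\le2^{\sqrt m}$.

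## 1. Introduction

Many interior point methods minimize a sequence of barrier functions, spending a few Newton steps on each. Upper bounds for such methods are proved by keeping the iterates close to the successive minimizers. Lower bounds usually assume some closeness of this kind. They therefore leave open whether a method that gives it up could be faster.

Let $A\in\mathbb R^{m\times n}$ have rows $a_i^{\mathrm T}$, and suppose that $\{x:Ax>b\}$ is nonempty and bounded. For a positive vector $w$, the *weighted analytic center* is the minimizer of
$$F_w(x)=-\sum_{i=1}^m w_i\ln(a_i^{\mathrm T}x-b_i).$$
For $w=\mathbf 1$ it is the *analytic center*. Atkinson and Vaidya [3] start at the analytic center and introduce integer weights one bit at a time. Each bit is absorbed in $O(\sqrt m)$ small changes of the weights, and each change is followed by a constant number of Newton steps of length $0.75$. None of these choices involves $A$ or $b$. We determine how much can be gained by making the choices differently.

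The freedom is considerable. A schedule may send individual weights up and down by large factors, treat equal target weights unequally, and bring its iterates very near the boundary. For gradient descent, irregular fixed schedules are known to improve the order of the classical bound [2].

The closest earlier work is the target-following analysis of Jansen, Roos, Terlaky and Vial [6] and Todd's study of metrics on the space of parameters [10]. In target following, a change of weights is measured by the Euclidean distance between their square roots, divided by the smallest square root. A small change in this sense is *sufficient* for a Newton step to succeed. Our Theorem 1 is a partial converse, and our upper bound uses their kind of analysis.

The Riemannian distance argument of Nesterov and Todd [9] gives lower bounds when every step is short in the local norm. The lower bounds of Todd and Ye [11], Deza, Nematollahi and Terlaky [5], and Allamigeon, Benchimol, Gaubert and Joswig [1] concern the unweighted barrier, with prescribed search directions or a neighborhood of the central path. Like [5], we use redundant inequalities. Those results allow choices that depend on the data, which we do not. On the other hand, we know of no earlier lower bound that allows arbitrary intermediate weights and assumes only feasibility of the iterates.

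Some restriction on the method is necessary. For linear programming, Lee and Sidford [8] replace $\sqrt m$ by $\sqrt n$, up to logarithmic factors, with weights computed from the polytope. Jiang, Kyng and Zöcklein [7] recenter after a large update without Newton steps. Neither method is a fixed schedule.

An example shows where $\sqrt m$ comes from. Take $M$ copies of $x\ge-1$, $M$ copies of $x\le1$, and the two inequalities $|x|\le1/\sqrt M$. The analytic center is $0$. If the first $M$ weights are raised to $1+\beta$, the Newton step from $0$ is $\beta/(4+\beta)$. It is feasible only if $\beta=O(1/\sqrt M)$. This settles the first step, but not later ones. By then the iterate may lie very near an endpoint, where the Hessian is large and a great change of weights does no harm.

We overcome this by running the schedule on all intervals at once. The $k$th iterate is a continuous function of the data. The data for which the next step from the origin would cross a given constraint form a convex cone. On this cone the iterate is never the origin, so it always lies on the same side of the origin. Most of our argument consists of keeping track of these sides.

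## 2. Fixed schedules

A *system* is a pair $(A,b)$ with $m\ge2$ rows for which $\{x:Ax>b\}$ is nonempty and bounded. Rows may be redundant. They may also vanish, which corresponds to a constraint at infinity. A *target* is a vector $w\in\mathbb R^m$ with $\min_iw_i=1$. We write $W$ for its largest entry and $\bar w$ for its mean. Norms are Euclidean, operations on vectors act entrywise, and $s_+=\max\{s,0\}$.

**Definition.** A *schedule* of length $N$ consists of positive vectors $w^1,\dots,w^N\in\mathbb R^m$ and positive numbers $\lambda_1,\dots,\lambda_N$. On a given system it starts at the analytic center $x_0$ and sets
$$x_k=x_{k-1}-\lambda_k\bigl(\nabla^2F_{w^k}(x_{k-1})\bigr)^{-1}\nabla F_{w^k}(x_{k-1}).$$
It is *valid* for the target $w$ if, on every system, $Ax_k>b$ for all $k$ and $F_w(x_N)-\min F_w\le1$.

The final tolerance is weaker than the value $0.00125$ in [3]. Our lower bounds use validity only for $n=1$. Multiplying $w^k$ by a positive number does not change the step, so we normalize these vectors as convenient.

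**Definition.** For $j\ge1$ let $S_j=\{i:w_i\le4^{-j}\bar w\}$ and $m_j=|S_j|$. Put
$$\Phi(w)=\bigl\|\sqrt{w/\bar w}-\mathbf 1\bigr\|+\sum_{j\ge1}\sqrt{m_j}.$$

The first term is at most $\sqrt{2m}$, and $m_j=0$ for $j>\log_4W$. Hence
$$\Phi(w)\le\sqrt{2m}+\sqrt m\log_4W.\tag{1}$$

## 3. The functions g and h

Fix a valid schedule. Let $U$ be the set of $u\in\mathbb R^m$ that have both a positive and a negative entry. Each $u\in U$ defines the system $1+u_ix\ge0$, $1\le i\le m$, on the real line. For a positive vector $v$ put
$$g_v(u)=\sum_iv_iu_i,\qquad h_v(u)=\sum_iv_iu_i^2,\qquad r(u)=\max_i(-u_i).$$
The right endpoint of the feasible interval is $1/r(u)$. Moving the origin to an interior point $y$ replaces $u$ by the vector $u[y]$ with entries $u_i/(1+u_iy)$. The full Newton step for $F_v$ at $y$ is $g_v(u[y])/h_v(u[y])$.

Write $x_k(u)$ for the $k$th iterate on the system $u$. The function $x_0$ is continuous on $U$ by the implicit function theorem. Since all iterates are strictly feasible, every $x_k$ is continuous. Affine invariance gives
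$$x_k(-u)=-x_k(u),\qquad x_k(u[y])=x_k(u)-y.\tag{2}$$

**Definition.** For $R>0$ let
$$K(v,R)=\{u\in U:\ g_v(u)\,r(u)\ge R\,h_v(u)\}.$$
We say that $x_k$ *obeys* $(v,R)$ if $x_k(u)>0$ for all $u\in K(v,R)$.

Thus $u\in K(v,R)$ when the full Newton step from the origin is at least $R$ times the distance to the right endpoint. Obeying is unaffected by rescaling $v$, and it is preserved when $R$ is increased. We first look at the two ends of the schedule.

**Lemma 1.** *The iterate $x_0$ obeys $(\mathbf 1,6)$, and $x_N$ obeys $(w,6)$.*

**Proof.** If $u\in K(\mathbf 1,6)$, then $F_{\mathbf 1}'(0)<0$, so the analytic center is positive.

Let $u\in K(w,6)$ and $r=r(u)$. Since $-\ln(1+s)\le-s+s^2$ for $s\ge-\frac12$,
$$F_w\Bigl(\frac1{2r}\Bigr)-F_w(0)\le-\frac{g_w(u)}{2r}+\frac{h_w(u)}{4r^2}\le-\frac{11}4\,\frac{h_w(u)}{r^2}\le-\frac{11}4.$$
The last step uses $w\ge\mathbf 1$. Also $F_w(x)\ge F_w(0)$ for feasible $x\le0$. So no such $x$ meets the final tolerance. □

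The next lemma turns feasibility into information about signs.

**Lemma 2.** *Let $1\le k\le N$ and $R\ge6\max\{1,1/\lambda_k\}$. If $x_{k-1}$ is positive at one point of $K(w^k,R)$, then it obeys $(w^k,R)$.*

**Proof.** Let $v$ be $w^k$ scaled to have sum 1, and let $\lambda=\lambda_k$. For each index $j$ put
$$C_j=\{u:\ u_j<0,\ \lambda\,g_v(u)(-u_j)\ge h_v(u)\}.$$
On $C_j$ we have $g_v>0$, so $C_j\subset U$. The set $C_j$ is convex, because $\sqrt{h_v}$ is a norm and the geometric mean of two positive linear functions is concave. If $x_{k-1}(u)=0$ for some $u\in C_j$, then
$$x_k(u)=\lambda g_v(u)/h_v(u)\ge-1/u_j,$$
contrary to strict feasibility. So $x_{k-1}$ has one strict sign on $C_j$.

Now let $u\in K(v,R)$ and choose $j$ with $-u_j=r(u)$. Then $u\in C_j$. The inequalities $g_v(u)\le\sqrt{h_v(u)}$ and $r(u)\le\sqrt{h_v(u)/v_j}$ show that $v_j\le R^{-2}$.

It remains to show that $C_j$ meets $C_{j'}$ whenever $v_j,v_{j'}\le R^{-2}$. Let $z$ have entries $-R$ at $j$ and $j'$, and 1 elsewhere. Then
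$$g_v(z)\ge1-2(1+R)/R^2\ge\tfrac12,\qquad h_v(z)\le3.$$
Since $\lambda R\ge6$, the point $z$ lies in both sets. □

The step itself does not destroy this information.

**Lemma 3.** *If $x_{k-1}$ obeys $(w^k,R)$ and $R\ge\lambda_k/4$, then $x_k$ obeys $(w^k,R)$.*

**Proof.** Write $v=w^k$ and $\lambda=\lambda_k$. Let $u\in K(v,R)$, $y=x_{k-1}(u)$ and $u'=u[y]$. Then $0<y<1/r(u)$, so $g_v(u)>y\lambda h_v(u)/4$. For each $i$,
$$u_i-u_i'=y\,u_iu_i'\le y\Bigl(\frac\lambda4u_i^2+\frac1\lambda u_i'^2\Bigr).$$
Summing with weights $v_i$ gives $g_v(u')>-y\,h_v(u')/\lambda$. Hence $x_k(u)=y+\lambda g_v(u')/h_v(u')>0$. □

Finally, a single iterate cannot obey two very different weight vectors.

**Lemma 4.** *Let $v$ and $v'$ have equal sums, and let $\tau$ be the second smallest entry of $v+v'$. If some iterate obeys both $(v,R)$ and $(v',R)$, where $R\ge2$, then*
$$\|\sqrt v-\sqrt{v'}\|\le12R\sqrt\tau.$$

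**Proof.** Put
$$z_i=\frac{v_i-v_i'}{v_i+v_i'}\in(-1,1),\qquad\Delta=\sum_i\frac{(v_i-v_i')^2}{v_i+v_i'}\ge\|\sqrt v-\sqrt{v'}\|^2.$$
Because the sums are equal, $g_v(z)=\Delta/2$ and $g_{v'}(z)=-\Delta/2$. Also $h_v(z)+h_{v'}(z)=\Delta$.

Suppose that $B=\sqrt{\Delta/\tau}$ exceeds $12R$. Take the two indices at which $v+v'$ is smallest, and replace these entries of $z$ by $B$ and $-B$. Call the result $u$. Each of $g_v$ and $g_{v'}$ changes by at most
$$2\tau(B+1)\le4\Delta/B\le\Delta/4.$$
Each of $h_v(u)$ and $h_{v'}(u)$ is at most $\Delta+2\tau B^2=3\Delta$. Since $r(u)=r(-u)=B$, we get $u\in K(v,R)$ and $-u\in K(v',R)$. The iterate is then positive at both $u$ and $-u$, contradicting (2). □

## 4. Steps of bounded length

In this section $\kappa\ge1$, and all step lengths lie in $[1/\kappa,\kappa]$. The method of [3] has $\kappa=4/3$. Put $w^0=\mathbf 1$ and $w^{N+1}=w/\bar w$, and scale each $w^k$ to have mean 1. We first show that validity alone limits every change of weights.

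**Theorem 1.** *Let $m\ge1152\kappa^2$, and consider a valid schedule with step lengths in $[1/\kappa,\kappa]$. For $0\le k\le N$, let $\tau_k$ be the second smallest entry of $w^k+w^{k+1}$. Then*
$$\bigl\|\sqrt{w^k}-\sqrt{w^{k+1}}\bigr\|\le72\kappa\sqrt{\tau_k}.$$

**Proof.** Let $R=6\kappa$, so that $m\ge32R^2$. We claim that $K(v,R)$ meets $K(v',R)$ for any two weight vectors of mean 1. Choose $j$ with $v_j+v_j'\le2$. Let $z_j=-4R$, and let the other entries of $z$ be 1. For either weight vector,
$$g(z)\ge m-2(1+4R)\ge m/2,\qquad h(z)\le m+32R^2\le2m.$$
So $z$ lies in both sets.

Suppose that $x_{k-1}$ obeys $(w^{k-1},R)$, where $1\le k\le N$. By the claim and Lemma 2, it obeys $(w^k,R)$. By Lemma 3, so does $x_k$. With Lemma 1 at both ends, induction shows that every $x_k$ obeys both $(w^k,R)$ and $(w^{k+1},R)$. Apply Lemma 4. □

It remains to count how many such changes are needed to reach the target.

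**Theorem 2.** *Every schedule that is valid for $w$ and has step lengths in $[1/\kappa,\kappa]$ satisfies*
$$2000\kappa\,(N+1)\ \ge\ \bigl\|\sqrt{w/\bar w}-\mathbf 1\bigr\|+\sum_{j:\ m_j\ge(210\kappa)^2}\sqrt{m_j}.\tag{3}$$
*Consequently*
$$N+1\ge\frac{\Phi(w)}{2000\kappa}-\log_2W.$$
*The term $\log_2W$ may be dropped if at least $(210\kappa)^2$ entries of $w$ equal 1.*

**Proof.** If $m<(210\kappa)^2$, the right side of (3) is at most $\sqrt{2m}<300\kappa$. So assume $m\ge(210\kappa)^2$. Put $\rho=72\kappa$ and $\nu=\lceil4\rho^2\rceil+1$, and note that $2\nu\le(210\kappa)^2$.

Consider one change, with $p=\sqrt{w^k}$, $q=\sqrt{w^{k+1}}$ and $\tau=\tau_k$. Since $\tau\le2m/(m-1)\le4$, Theorem 1 gives $\|p-q\|\le2\rho$. The first term on the right of (3) is therefore at most $2\rho(N+1)$.

Let $\mu(p)$ be the $\nu$th smallest entry of $p$. By Theorem 1, at most $\nu-2$ indices have $|p_i-q_i|>\sqrt\tau/2$. So there are two indices with $p_i\le\mu(p)$ and $q_i\le\mu(p)+\sqrt\tau/2$. One of them has $p_i^2+q_i^2\ge\tau$, and for it
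$$\sqrt\tau\le p_i+q_i\le2\mu(p)+\sqrt\tau/2.$$
The same holds with $p$ and $q$ exchanged. With $\mu=\min\{\mu(p),\mu(q)\}$ we obtain
$$\|p-q\|\le4\rho\mu.\tag{4}$$

For each $j$ occurring in (3), define
$$\phi_j(p)=\min\Bigl\{\sqrt{m_j},\ \Bigl(\sum_{i\in S_j}(2^jp_i-1)_+^2\Bigr)^{1/2}\Bigr\}.$$
This function has Lipschitz constant $2^j$. It equals $\sqrt{m_j}$ at $\sqrt{w^0}$ and 0 at $\sqrt{w^{N+1}}$.

If $\phi_j(p)<\sqrt{m_j}$, then fewer than a quarter of the indices in $S_j$ have $2^jp_i\ge3$. Since $m_j\ge2\nu$, this forces $2^j\mu(p)<3$. Hence $\phi_j(p)=\phi_j(q)$ unless $2^j\mu<3$. By (4),
$$\sum_j|\phi_j(p)-\phi_j(q)|\le4\rho\sum_{j:\ 2^j\mu<3}2^j\mu\le24\rho.$$
The sum in (3) is thus at most $24\rho(N+1)$. As $26\rho<2000\kappa$, this proves (3).

At most $\log_4W$ nonzero terms of $\Phi(w)$ are missing from (3), and each is less than $210\kappa$. Under the last hypothesis of the theorem, none is missing. □

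## 5. A matching schedule

We now return to arbitrary dimension. As in [3], put $\Psi_v=\nabla F_v^{\mathrm T}(\nabla^2F_v)^{-1}\nabla F_v$. Let
$$\delta_v(x)=\sqrt{\Psi_v(x)/\min_iv_i},$$
which is unchanged by rescaling $v$. The following estimates are standard in target following (compare [6]). We include the short proof.

**Lemma 5.** (a) *If $\delta_v(x)<1$, the full Newton step for $F_v$ gives a strictly feasible point $x'$ with $\delta_v(x')\le\delta_v(x)^2$.*

(b) *If $\delta_{p^2}(x)\le\frac14$ and $\|q-p\|\le\frac1{20}\min_ip_i$, then $\delta_{q^2}(x)\le\frac12$.*

**Proof.** Let $s=Ax-b$. The number $\Psi_v(x)$ is the squared length of the projection of $\sqrt v$ onto the range of $\operatorname{diag}(\sqrt v/s)A$. Equivalently,
$$\Psi_v(x)=\min\Bigl\{\sum_i\frac{(v_i-y_i)^2}{v_i}:\ \sum_i\frac{y_ia_i}{s_i}=0\Bigr\}.\tag{5}$$

For (a), let $\xi_i=a_i^{\mathrm T}(x'-x)/s_i$. Then $\sum_iv_i\xi_i^2=\Psi_v(x)$, so $|\xi_i|\le\delta_v(x)<1$. The Newton equation is $\sum_iv_i(1-\xi_i)a_i/s_i=0$. Hence $y=v(1-\xi^2)$ is feasible in (5) at $x'$, and
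$$\Psi_v(x')\le\sum_iv_i\xi_i^4\le\delta_v(x)^2\Psi_v(x).$$

For (b), let $y$ be optimal in (5) for $v=p^2$. Since $q\ge0.95p$,
$$\sqrt{\Psi_{q^2}(x)}\le\Bigl\|\frac{p^2-y}q\Bigr\|+\Bigl\|\frac{q^2-p^2}q\Bigr\|\le\frac{\sqrt{\Psi_{p^2}(x)}+2\|q-p\|}{0.95}.$$
Thus $\delta_{q^2}(x)\le0.35/0.95^2<\frac12$. □

The schedule below treats all weights near or above the mean in one stage. After that it lowers a floor under the remaining weights, which is essentially the scaling idea of [3].

**Theorem 3.** *Every target $w$ has a valid schedule of at most $40\Phi(w)+3$ full Newton steps. Its last iterate satisfies $F_w(x_N)-\min F_w<0.00125$.*

**Proof.** Let $p=\sqrt{w/\bar w}$ and $p^{(j)}=\max\{p,2^{-j}\}$. Follow the polygonal path through $\mathbf 1,p^{(1)},p^{(2)},\dots$ until it reaches $p$.

The first segment has length at most $\|p-\mathbf 1\|$, and all entries along it are at least $\frac12$. The segment from $p^{(j)}$ to $p^{(j+1)}$ has length at most $2^{-j-1}\sqrt{m_j}$, and all entries along it are at least $2^{-j-1}$. Divide these segments into $\lceil40\|p-\mathbf 1\|\rceil$ and $\lceil20\sqrt{m_j}\rceil$ equal pieces, respectively. There are at most $40\Phi(w)+1$ pieces.

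At the end $q$ of each piece, take one full step with weights $q^2$. By Lemma 5 this maintains $\delta\le\frac14$. Two more steps with weights $w$ give $\delta_w\le1/256$. The function $F_w$ is self-concordant because $w\ge\mathbf 1$. For such a function, the gap to the minimum is at most $\Psi_w$ whenever $\sqrt{\Psi_w}\le0.68$ [4, Section 9.6.3]. □

## 6. Steps of arbitrarily small length

Theorem 1 loses its force when step lengths may be tiny, since any weights can be used safely with a sufficiently short step. We must now bound the motion of the iterates themselves.

Consider a valid schedule with $0<\lambda_k\le1$. Fix a set $L$ of $M\le m/2$ indices, and let $H$ be its complement. Write $v(L)$ and $v(H)$ for the corresponding sums of entries. Put $w^0=\mathbf 1$ and $w^{N+1}=w$, and then scale every $w^k$ so that $w^k(L)=1$. Until Theorem 4 we assume
$$N+1\le10^{-7}M.\tag{6}$$
In particular $M\ge10^7$.

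For a short step the set $K(w^k,6/\lambda_k)$ may be small, so we need a new way to determine the sign in Lemma 2.

**Lemma 6.** *Let $1\le k\le N$, $t=w^k(H)$ and $R=6/\lambda_k$. Suppose that*
$$\frac{1+t\eta}{1+t\eta^2}\ge\frac{10R}{\sqrt M}$$
*for some $\eta\in[0,1]$. Then $x_{k-1}$ obeys $(w^k,R)$.*

**Proof.** Define $\pi^0=w^0$ and $\pi^l=(1-\lambda_l)\pi^{l-1}+\lambda_lw^l$. Each $\pi^l$ has sum 1 on $L$. At most $N$ indices $j\in L$ have $\pi_j^l>\frac12$ for some $l<k$. Fewer than $M/2$ have $\pi_j^{k-1}+w_j^k>4/M$. Choose $j\in L$ with neither property.

Let $z$ equal $\eta$ on $H$, $1$ on $L\setminus\{j\}$, and $-\sqrt M$ at $j$. Then
$$g_{w^k}(z)\ge\tfrac12(1+t\eta),\qquad h_{w^k}(z)\le5(1+t\eta^2),$$
so $z\in K(w^k,R)$. By Lemma 2 it suffices to prove $x_{k-1}(z)>0$.

Rescale the feasible interval $[-1,1/\sqrt M]$ to have length 1, and let $\theta_l$ be the distance from $x_l$ to its right endpoint. We claim that $\theta_l\le\pi_j^l$ for $l<k$. The rows in $L$ alone have their analytic center at distance $1/M$, and the rows in $H$ can only move it to the right. This gives the case $l=0$.

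Consider a step with weights $w^l$ from distance $\theta\le\frac12$, and write $\alpha=w_j^l$. The rows in $L$ alone give a full Newton step, measured to the right, of
$$\frac{(1-\alpha)/(1-\theta)-\alpha/\theta}{(1-\alpha)/(1-\theta)^2+\alpha/\theta^2}=\theta-\alpha+\frac{(\theta-\alpha)^2(1-2\theta)}{\theta^2+\alpha(1-2\theta)}\ge\theta-\alpha.$$
If $\eta>0$, the rows in $H$ alone give a step equal to their distance from the iterate, which is at least $1-\theta\ge\theta-\alpha$. The actual Newton step is a convex combination of these steps. Therefore $\theta_l\le(1-\lambda_l)\theta_{l-1}+\lambda_lw_j^l$, and the claim follows by induction.

In the original units, $x_{k-1}(z)\ge1/\sqrt M-8/M>0$. □

Call $k$ a *checkpoint* if $k=0$, $k=N+1$, or $\lambda_k>\frac12$. Apply Lemma 1, Lemma 6 with $\eta=0$, and Lemma 3. For any checkpoints $k_0<k_1$ we find that
$$x_{k_0}\text{ obeys }(w^{k_0},12),\qquad x_{k_1-1}\text{ obeys }(w^{k_1},12).\tag{7}$$

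To follow the motion between checkpoints, fix $0<\varepsilon\le\frac1{100}$ and an index $i_0\in L$. For $0<\eta\le1$, let $u^\eta$ equal $\eta$ on $H$, $1/\varepsilon$ at $i_0$, and $-1$ on the rest of $L$. Its feasible interval is $[-\varepsilon,1]$. Let $\mathcal F_\eta$ consist of all vectors obtained from $u^\eta$ by decreasing any of its negative entries. Put
$$X_k(\eta)=\max\Bigl\{0,\ \sup_{u\in\mathcal F_\eta}x_k(u)\Bigr\}.$$

Call a weight vector $v$ *admissible* if $v(L)=1$ and $v_{i_0}\le\varepsilon^2/400$. Given such a $v$ and given $\eta$, write $t=v(H)$ and
$$\hat g(y)=g_v(u^\eta[y])=\frac{t\eta}{1+\eta y}+\frac{v_{i_0}}{\varepsilon+y}-\frac{1-v_{i_0}}{1-y}.$$
Put $\hat h(y)=h_v(u^\eta[y])=-\hat g'(y)$ and $d=\hat g/\hat h$. For $0\le y\le\varepsilon$, estimating term by term gives
$$(1-\varepsilon)t\eta-1-2\varepsilon\le\hat g(y)\le t\eta-\tfrac12,\qquad\tfrac12(1+t\eta^2)\le\hat h(y)\le3(1+t\eta^2).\tag{8}$$

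**Lemma 7.** *Let $v$ be admissible and $R\ge2$. If $x_k$ obeys $(v,R)$ and $X=X_k(\eta)\le\varepsilon$, then $d(X)\le4R/\sqrt M$.*

**Proof.** Since $\hat h(X)\ge1-v_{i_0}$, some $j\in L\setminus\{i_0\}$ has $v_j\le2\hat h(X)/M$. Move constraint $j$ of $u^\eta$ to the position $X+1/\sqrt M$. This gives a vector $u\in\mathcal F_\eta$. For $u'=u[X]$ we have
$$r(u')=\sqrt M,\qquad g_v(u')\ge\hat g(X)-\frac{2\hat h(X)}{\sqrt M},\qquad h_v(u')\le3\hat h(X).$$
By (2), $x_k(u')\le0$, so $u'\notin K(v,R)$. Hence $\sqrt M\,d(X)-2<3R$. □

The next lemma limits what one short step can do.

**Lemma 8.** *Let $\lambda_k\le\frac12$, let $v=w^k$ be admissible, and suppose that $X=X_{k-1}(\eta)\le\varepsilon$. Then*
$$X_k(\eta)\le X+2\lambda_k\,d(X)_+\qquad\text{and}\qquad\lambda_k\,d(X)\le120/\sqrt M.$$

**Proof.** Let $u\in\mathcal F_\eta$ and $y=x_{k-1}(u)$, so that $-\varepsilon<y\le X$. We have $g_v(u[y])\le\hat g(y)$ and $h_v(u[y])\ge\hat h(y)$. The full Newton step at $y$ is therefore at most $d(y)_+$.

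As the origin moves from $y$ to a point $s\in[y,X]$, the positive entries of $u^\eta[\cdot]$ decrease. The negative entries grow in absolute value by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. Thus $\hat h(s)\le2\hat h(y)$, and
$$\hat g(y)=\hat g(X)+\int_y^X\hat h(s)\,\mathrm ds\le2\hat h(y)\bigl(d(X)_++X-y\bigr).$$
Since $2\lambda_k\le1$, we get $x_k(u)\le X+2\lambda_kd(X)_+$. This proves the first inequality.

Suppose that the second fails. By (8),
$$\frac{t\eta}{1+t\eta^2}\ge\frac{d(X)}2>\frac{60}{\lambda_k\sqrt M}.$$
By Lemma 6, $x_{k-1}$ obeys $(v,6/\lambda_k)$. Lemma 7 then gives $\lambda_kd(X)\le24/\sqrt M$, a contradiction. □

At a checkpoint we can discard the accumulated motion, provided $\eta$ is small enough.

**Lemma 9.** *Let $v$ be admissible and $t\eta\le1-5\varepsilon$. If $x_k$ obeys $(v,12)$, then $X_k(\eta)=0$.*

**Proof.** Let $u\in\mathcal F_\eta$, $\zeta=\varepsilon/25$ and $u'=u[-24\zeta]$. The largest entry of $u'$ is $u'_{i_0}=1/\zeta$. So $-u'\in K(v,12)$ exactly when
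$$\sum_iv_i\bigl(-u_i'-12\zeta u_i'^2\bigr)\ge0.$$
The negative entries of $u'$ have absolute values between $1/(1+\varepsilon)$ and $1/(24\zeta)$. On this range $s-12\zeta s^2$ is increasing, so these entries contribute at least $1-2\varepsilon$. The index $i_0$ contributes $-13v_{i_0}/\zeta\ge-\varepsilon$. The entries in $H$ are at most $\eta/(1-\varepsilon)$ and contribute at least
$$-t\eta(1+2\varepsilon)\ge-(1-3\varepsilon).$$
The sum is therefore nonnegative. By (2), $x_k(u)<-24\zeta<0$. □

We now measure progress by $\ell_k=\max\{0,\ln w^k(H)\}$.

**Lemma 10.** *If $k_0<k_1$ are consecutive checkpoints, then*
$$\ell_{k_1}-\ell_{k_0}\le4\cdot10^6\,(k_1-k_0)/\sqrt M.$$

**Proof.** Let $T=k_1-k_0$ and $\gamma=\ell_{k_1}-\ell_{k_0}$. We may assume $\gamma>0$. Put $\varepsilon=\min\{\gamma,1\}/100$.

Suppose first that $\varepsilon^2<800T/M$. Then (6) forces $\gamma<1$, and $\gamma<3000\sqrt{T/M}$, which suffices. So assume
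$$\varepsilon^2\ge800T/M.\tag{9}$$
By averaging, some $i_0\in L$ satisfies $\sum_{k=k_0}^{k_1}w_{i_0}^k\le2T/M$. With this choice, all of $w^{k_0},\dots,w^{k_1}$ are admissible.

Let $J=\max\{1,\lfloor\gamma\rfloor\}$ and
$$\eta_s=\exp(-\ell_{k_0}-10\varepsilon-s),\qquad s=0,\dots,J-1.$$
For $v=w^{k_0}$ we have $t\eta_s\le e^{-10\varepsilon}\le1-5\varepsilon$. By (7) and Lemma 9, $X_{k_0}(\eta_s)=0$.

For $v=w^{k_1}$ we have $t\eta_s\ge e^{90\varepsilon}\ge1+90\varepsilon$. On $[0,\varepsilon]$, (8) gives $\hat g\ge45\varepsilon t\eta_s$ and $\hat h\le6t\eta_s$. Hence $d\ge7\varepsilon$, which exceeds $48/\sqrt M$ by (9). By (7) and Lemma 7, $X_{k_1-1}(\eta_s)>\varepsilon$.

For $k_0<k<k_1$, call $s$ *active* at step $k$ if $X_{k-1}(\eta_s)\le\varepsilon$. In that case let $d_{k,s}$ be the value of $d$ at $X_{k-1}(\eta_s)$, for $v=w^k$ and $\eta=\eta_s$. Apply Lemma 8 to each $s$ until $X_k(\eta_s)$ first exceeds $\varepsilon$. This gives
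$$J\varepsilon<2\sum_{k_0<k<k_1}\ \sum_{s\text{ active}}\lambda_k(d_{k,s})_+.\tag{10}$$

Fix $k$ and let $t=w^k(H)$. We split the inner sum into three parts.

(i) If $t\eta_s\le\frac12$, the term vanishes by (8).

(ii) At most two values of $s$ satisfy $\frac12<t\eta_s<3$. By Lemma 8 they contribute at most $240/\sqrt M$.

(iii) If $t\eta_s\ge3$, then (8) gives $\psi_s/12\le d_{k,s}\le2\psi_s$, where $\psi_s=\min\{t\eta_s,1/\eta_s\}$. By Lemma 8, $\lambda_k\psi_s\le1440/\sqrt M$ for each such active $s$. The numbers $\psi_s$ are drawn from two geometric progressions of ratio $e$, so their sum is at most $2e/(e-1)<3.2$ times the largest. These terms contribute at most $9216/\sqrt M$.

The inner sum is thus less than $10^4/\sqrt M$. Since $J\varepsilon\ge\gamma/200$, the lemma follows from (10). □

**Theorem 4.** *Let $L$ be a set of $M$ indices, $1\le M\le m/2$. Let $e^\Gamma$ be the mean of the target $w$ outside $L$ divided by its mean on $L$. Every schedule that is valid for $w$ and has step lengths in $(0,1]$ satisfies*
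$$N+1\ge10^{-7}\min\{\Gamma\sqrt M,\ M\}.$$

**Proof.** If (6) fails, there is nothing to prove. Otherwise, since $w^0(H)=(m-M)/M\ge1$, we have $\Gamma\le\ell_{N+1}-\ell_0$. Summing Lemma 10 over consecutive checkpoints gives $\Gamma\le4\cdot10^6(N+1)/\sqrt M$. □

## 7. Applications

In this section $\kappa$ is a constant, $m$ is large in terms of $\kappa$, and $W\ge2$.

First let $\lfloor m/2\rfloor$ of the target weights be 1 and the rest $W$. The first term of $\Phi(w)$ is $\Theta(\sqrt m)$, and $m_j=\lfloor m/2\rfloor$ for $1\le j\le\log_4\bar w$. Theorems 2–4 and (1) give the following.

**Corollary.** *For this target, the shortest valid schedule with step lengths in $[1/\kappa,\kappa]$ has length $\Theta(\sqrt m\log W)$. With step lengths in $(0,1]$, its length is $\Omega(\min\{\sqrt m\log W,m\})$, and hence $\Theta(\sqrt m\log W)$ when $W\le2^{\sqrt m}$.*

The lower bounds persist if validity is required only in one dimension $n\le m/4$. Use $n-1$ rows of each weight to bound the last $n-1$ coordinates by a cube. The barrier separates, so the remaining rows carry a schedule that is valid for intervals.

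Next consider $w=(W,1,\dots,1)$, the weights used for linear programming in [3]. The definition gives $\Phi(w)=\Theta(\sqrt W)$ for $W\le4m$, and $\Phi(w)=\Theta(\sqrt m\log(W/m))$ for $W\ge4m$. The smallest weight occurs $m-1$ times. So these are the optimal lengths for step lengths in $[1/\kappa,\kappa]$.

For other targets the bound of [3] can be improved. If $w_i=i$, then $m_j\le4^{-j}m$, and the first term of $\Phi(w)$ is $\Theta(\sqrt m)$. Theorem 3 gives $O(\sqrt m)$ steps in place of $O(\sqrt m\log m)$. By (3) and Theorem 4, this is optimal for both ranges of step lengths. If $w=(1,W,\dots,W)$, Theorem 3 gives $O(\log W)$ steps, independently of $m$.

## 8. Conclusions

Among deterministic fixed schedules with step lengths between two positive constants, the bound of Atkinson and Vaidya is optimal in the worst case. For each individual target, $\Phi(w)$ gives the optimal length up to a constant factor and an additive $O(\log 2W)$. Arbitrarily heavy damping does not improve the worst case when $W\le2^{\sqrt m}$. None of these lower bounds assumes that the iterates are close to weighted centers.

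Two gaps remain. Theorem 2 does not count scales occupied by only a bounded number of weights, so we have not shown that the target $(1,W,\dots,W)$ needs $\Omega(\log W)$ steps. Theorem 4 gives nothing beyond order $m$. Our proofs also do not cover negative or unbounded step lengths, or randomized schedules that may fail with small probability on each system.
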